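\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\inbox}[1]{\par\medskip\noindent
  \fbox{\parbox{0.97\textwidth}{#1}}\par\medskip}
\newcommand{\bthm}[2]{\inbox{\begin{theorem}\label{#1}\rm #2\end{theorem}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\half}{\tfrac12}

\title{Sublinear convergence is typical for a high-dimensional Gaussian
objective: sharp evaluation complexity with derivatives of degree two to four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case examples for adaptive regularization are known not to be
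isolated, but this does not say how common slow convergence is. We answer
this question for the Gaussian random function with squared-exponential
covariance, scaled to have gradient and Hessian norms of order one, when the
accuracy $\epsilon$ is fixed and the dimension tends to infinity. For
$p\in\{2,3,4\}$, every method using derivatives of degree at most $p$ needs,
with probability exponentially close to one, at least
$(2\,p!\,\epsilon)^{-1/p}$ evaluations to reach an $\epsilon$-approximate
second-order critical point. An explicit method reaches one in
$\calO(\epsilon^{-1/p})$ evaluations with probability tending to one. In the
same regime, adaptive cubic regularization with exact steps converges
sublinearly for both first- and second-order criticality, with complexity
exponents smaller than its worst-case ones.
\end{abstract}

{\small\textbf{Keywords:} average-case complexity, adaptive regularization,
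Gaussian random functions, nonconvex optimization.}

\section{Introduction}

Adaptive regularization methods using derivatives of degrees one to $p\ge2$
reach an $\epsilon$-approximate critical point of order $q\in\{1,2\}$ of a
smooth nonconvex function in $\calO(\epsilon^{-(p+1)/(p+1-q)})$ evaluations
\cite{NP06,CGT11,BGMST17,CGT22}, and these bounds are attained
\cite{CGT10,CDHS20,CGT22}. The functions attaining them are built for that
purpose. Toint \cite{Toin24} asked how exceptional they are, and showed for
$p=2$ that the known univariate example belongs to a continuous family of
equally slow ones. This family may shrink with $\epsilon$. It is therefore
compatible with the view that a function drawn at random is easy, quadratic
convergence taking over after a few iterations.

We show that this view fails in high dimension for a standard model of a
random function, the Gaussian process with squared-exponential covariance.
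This model depends neither on $\epsilon$ nor on the method. For
$p\in\{2,3,4\}$, fixed $\epsilon$ and dimension tending to infinity, we prove
that $\Theta(\epsilon^{-1/p})$ evaluations are necessary and sufficient to
find an $\epsilon$-approximate second-order critical point with probability
tending to one. The lower bound holds for all methods, however much they
compute between evaluations. For the cubic regularization algorithm {\sf AR2},
we also show that, in this limit, sublinear convergence has probability one
and the worst-case rate has probability zero.

Average-case rates have mostly been studied for convex quadratics (see
\cite{PMPP23}, for instance), and smoothed bounds for convex or radially
monotone functions are given in \cite{CC26}. For the model used here, Benning
and D\"oring \cite{BD26} proved that gradient span methods become
deterministic in high dimension, and the link between function values and
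Hessian spectra is classical \cite{BD07}. The closest results concern spin
glasses. Algorithms with orthogonal steps reach a threshold value
\cite{Suba21,Mont19,AMS21,Sell24} which no Lipschitz algorithm can pass
\cite{HS25a}, and Langevin dynamics does not find stable local optima in
dimension-free time \cite{HS25b}. These obstructions are for restricted
classes of algorithms and do not give the optimal dependence on $\epsilon$. We
use several ideas from this literature and credit them where they appear.

Section~\ref{context-s} defines the setting and states the results.
Section~\ref{info-s} describes what evaluations reveal, and
Section~\ref{lower-s} deduces the lower bound. A method attaining it is given
in Section~\ref{upper-s}, and {\sf AR2} is treated in Section~\ref{ar2-s}.
Section~\ref{disc-s} discusses the scope of the results.

\section{The context}\label{context-s}

We consider minimizing the centered Gaussian random function $f$ on $\R^n$ with
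\begin{equation}\label{cov}
\E[f(x)f(y)]=\frac1n\exp\big(-\half\|x-y\|^2\big).
\end{equation}
This is the scaling of \cite{BD26}. By Dudley's entropy bound and Gaussian
concentration, there is an absolute constant $C$ such that, for each
$\rho\ge2$, with probability tending to one as $n\to\infty$,
\begin{equation}\label{smooth}
\|\nabla^jf(x)\|\le C\sqrt{\log\rho}
\quad\mbox{for}\quad\|x\|\le\rho,\quad 0\le j\le4 .
\end{equation}
The usual assumptions of complexity theory thus hold on every ball with
constants independent of $n$, although not on the whole space.

A \emph{method of degree $p$} generates points $x_0=0,x_1,\ldots$ An
\emph{evaluation} at $x_k$ returns the exact values of $\nabla^jf(x_k)$ for
$0\le j\le p$, and $x_{k+1}$ is any measurable function of the answers so far
and of an independent random seed. Since $f$ is stationary, the choice
$x_0=0$ is no restriction.

Let $T_{f,j}(x,\cdot)$ be the Taylor polynomial of degree $j$ at $x$, and let
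$\phi_{f,j}(x)=f(x)-\min_{\|d\|\le1}T_{f,j}(x,d)$. As in \cite{CGT22,Toin24},
$x$ is \emph{$\epsilon$-approximate critical of order $q$} if
$\phi_{f,j}(x)\le\epsilon/j$ for $1\le j\le q$. With
$\lambda(x)=\max[0,-\lambda_{\min}(\nabla^2f(x))]$, we have
\[
\phi_{f,1}(x)=\|\nabla f(x)\|\quad\mbox{and}\quad
\half\lambda(x)\le\phi_{f,2}(x)\le\|\nabla f(x)\|+\half\lambda(x).
\]

\bthm{lower-t}{Let $f$ satisfy \eqref{cov}, and fix $p\in\{2,3,4\}$, $N\ge0$
and $\delta>0$. There is $c>0$ such that, for all large $n$ and every method
of degree $p$, with probability at least $1-e^{-cn}$,
\begin{align}
f(x_N)+2&\ge\frac{1}{2\,p!\,(N+1)^p}-\delta,\label{value}\\
\lambda(x_N)&\ge f(x_N)+2-\delta.\label{curv}
\end{align}}

\noindent
For fixed $\epsilon$, it follows that, with probability exponentially close to
one, no $x_N$ with $N+1<(2\,p!\,\epsilon)^{-1/p}$ is $\epsilon$-approximate
critical of order two. The exponent is sharp.

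\bthm{upper-t}{Let $f$ satisfy \eqref{cov}. There is an absolute constant $C$
such that, for $p\in\{2,3,4\}$ and every even $N\ge2$, some deterministic
method of degree $p$ gives
\[
\max\big[f(x_N)+2,\ \|\nabla f(x_N)\|,\ \lambda(x_N)\big]\le CN^{-p}
\]
with probability tending to one as $n\to\infty$.}

By {\sf AR2} we mean Algorithm~2.1 of \cite{Toin24}, with any fixed admissible
parameters and measurable choices. Its step $s_k$ globally minimizes
$T_{f,2}(x_k,s)+\sigma_k\|s\|^3/6$. The iteration is successful, and the step
accepted, if the decrease in $f$ is at least $\eta_1>0$ times that in
$T_{f,2}$. The weight $\sigma_k\ge\sigma_{\min}>0$ changes by bounded factors.
It grows by at least a fixed factor after a failure, and does not grow when
the ratio of the two decreases is at least $\eta_2\in[\eta_1,1)$. The
worst-case complexity of {\sf AR2} is of order $\epsilon^{-3/(3-q)}$.

\bthm{ar2-t}{Let $f$ satisfy \eqref{cov}, $q\in\{1,2\}$ and $\delta>0$. For
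each sufficiently small $\epsilon$, the number of evaluations needed by
{\sf AR2} to reach an $\epsilon$-approximate critical point of order $q$ lies
between
\[
\epsilon^{-\frac{1}{2(3-q)}+\delta}\quad\mbox{and}\quad
\epsilon^{-\frac{2}{3-q}-\delta}
\]
with probability tending to one as $n\to\infty$.}

We use standard facts \cite{AGZ10} on GOE matrices, normalized to have
off-diagonal variance $1/n$ and limiting spectrum $[-2,2]$. We also use the
ground state formula for spherical spin glasses \cite{CS17,JT17} (see
\cite{Chen13} for odd degrees). Let $\xi$ be a polynomial with nonnegative
coefficients and $\xi(0)=0$, and let $Y$ be a centered Gaussian function on
$\R^n$ with covariance $\xi(u^Tu')/n$. Then
\begin{equation}\label{gs}
\lim_{n\to\infty}\E\max_{\|u\|^2=\ell}Y(u)=M(\xi,\ell):=
\inf_\psi\frac12\Big[\xi'(0)\psi(0)
+\int_0^\ell\Big(\xi''\psi+\frac1\psi\Big)\Big],
\end{equation}
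where $\psi$ ranges over the positive, continuous, concave and nonincreasing
functions on $[0,\ell]$. (The linear part of $Y$ is the external field of
these references.) At bounded degree, the expectation is Lipschitz, uniformly
in $n$, in the square roots of the coefficients of $\xi(\ell\,\cdot)$. Hence
$M$ is continuous and the convergence is locally uniform.

\section{The information}\label{info-s}

For a subspace $X$ of $\R^n$, let $\calF(X)$ be the Hilbert space of power
series in orthonormal coordinates $z$ on $X$ for which the monomials
$z^a/\sqrt{a!}$ are orthonormal. It does not depend on the coordinates, and
multiplication identifies $\calF(X)\otimes\calF(X')$ with $\calF(X\oplus X')$
when $X\perp X'$. Let $\calH_d(X)$ be its subspace of homogeneous polynomials
of degree $d$, and set
\[
\Phi_x(z)=\exp(x^Tz-\half\|x\|^2),\quad\mbox{so that}\quad
\langle\chi,\Phi_x\rangle=e^{-\|x\|^2/2}\chi(x).
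\]
We may then write $f(x)=\Gamma(\Phi_x)$, where $\Gamma$ is the centered
Gaussian linear process on $\calF(\R^n)$ with covariance
$\langle\cdot,\cdot\rangle/n$. An evaluation at $x$ reveals $\Gamma$ on the
products $P\Phi_x$, for polynomials $P$ of degree at most $p$.

We use the usual Gaussian conditioning principle (as in \cite{Bolt14,BD26}).
If finite-dimensional subspaces are revealed in turn, each chosen from the
earlier answers, then $\Gamma$ conditionally keeps its original law on the
orthogonal complement of what has been revealed.

Since Theorem~\ref{lower-t} is uniform over methods, we may condition on the
seed and consider a deterministic method. Choose orthonormal $b_1,\ldots,b_N$
such that $b_k$ is determined by the evaluations at $x_0,\ldots,x_{k-1}$ and
$x_k\in X_k:={\rm span}(b_1,\ldots,b_k)$. We call the coordinates of
$x_1,\ldots,x_N$ in this frame the \emph{configuration}. For
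$X\supseteq X_k$, let $J_k^l(X)$ be spanned by the $P\Phi_{x_j}$ with $j\le k$
and $P$ a polynomial on $X$ of degree at most $p-l$, and let $J_{-1}^l=\{0\}$.
Sorting by degree in the variables of $X\ominus X_k$ gives
\begin{equation}\label{split}
J_k^l(X)\ominus J_{k-1}^l(X)=
\bigoplus_{d=0}^{p-l}I_k^{l+d}\otimes\calH_d(X\ominus X_k),
\qquad I_k^d:=J_k^d(X_k)\ominus J_{k-1}^d(X_k).
\end{equation}
Let $\{\chi_{k,d,i}\}_i$ be the orthonormal basis of $I_k^d$ obtained by the
Gram--Schmidt process in the frame's coordinates. Write $x=x_N$, let $y_k$ be
the component of $x$ orthogonal to $X_k$, and set
\[
R=\|x\|^2,\quad\kappa_k=R-\|y_k\|^2,\quad
\alpha_{k,d,i}=\langle\chi_{k,d,i},\Phi_x\rangle,\quad
\xi_k(s)=\sum_{d=0}^p\sum_i\alpha_{k,d,i}^2\frac{s^d}{d!}.
\]
These four quantities depend on the configuration only.

If $X'\perp X_k$ and $y$ is the projection of $x$ on $X'$, the projection of
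$\Phi_x$ on $\chi_{k,d,i}\otimes\calH_d(X')$ is
$\alpha_{k,d,i}\chi_{k,d,i}(z)(y^Tz)^d/d!$. Its squared norm is
$\alpha_{k,d,i}^2\|y\|^{2d}/d!$. Taking $X=X_j$ in \eqref{split}, we obtain the
basic limit on what evaluations reveal:
\begin{equation}\label{bessel}
\sum_{k\le j}\xi_k^{(l)}(\kappa_j-\kappa_k)\le e^{\kappa_j-R}
\quad\mbox{for } 0\le l\le p,\quad\mbox{with equality if }j=N.
\end{equation}
Indeed, the two sides are the squared norms of the projections of $\Phi_x$ on
$J_j^l(X_j)$ and on the larger space $\calF(X_j)$.

Now take $X=\R^n$ and $l=0$ in \eqref{split}. Given the evaluations preceding
that at $x_k$, the polynomials
$y\mapsto\Gamma(\chi_{k,d,i}(z)(y^Tz)^d)/\sqrt{d!}$ on $X_k^\perp$ are
independent and Gaussian, with covariance $(y^Ty')^d/n$. Using auxiliary
randomness, we extend them to forms $G_{k,d,i}[y]^d$ on $\R^n$, where the
tensors $G_{k,d,i}$ have independent $N(0,1/n)$ entries. We add tensors with
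$\alpha_{k,d,i}=0$ so that the range of $i$ is fixed. All these tensors are
then independent, and $b_k$ is measurable with respect to the $\sigma$-field
$\calA_k$ generated by those whose first index is less than $k$. Their operator
norms are bounded by a constant, except on an event of exponentially small
probability.

For $w\perp X_N$, the terms of degree at most $p$ in $w$ of
$\Phi_xe^{w^Tz}=e^{\|w\|^2/2}\Phi_{x+w}$ belong to $J_N^0(\R^n)$. Projecting on
this space therefore gives
\begin{equation}\label{rep}
e^{\|w\|^2/2}f(x+w)=\sum_{k=0}^NH_k(y_k+w)+\calO(\|w\|^{p+1}),\qquad
H_k(y):=\sum_{d,i}\frac{\alpha_{k,d,i}}{\sqrt{d!}}G_{k,d,i}[y]^d .
\end{equation}

This yields \eqref{curv}, by an argument of \cite{Suba21}. On $X_N^\perp$, the
quadratic forms of $\nabla^2f(x)+f(x)I$ and $W=\sum_k\nabla^2H_k(y_k)$ agree.
By \eqref{bessel}, $\sum_k\xi_k''(\|y_k\|^2)=1$. Thus the arrays
$\alpha_{k,d,i}y_k^{\otimes(d-2)}$ defining $W$ are bounded and, for a
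deterministic frame and configuration, $W$ compressed to $X_N^\perp$ is a GOE
matrix. Such a matrix has at least $N+1$ eigenvalues below $-2+\delta/2$,
except with probability $e^{-c'n^2}$. A union bound makes this true for a net
of $e^{\calO(n)}$ frames and arrays, fine enough to approximate $W$ within
$\delta/2$ when the tensors are bounded. Every subspace of dimension $N+1$
contains a unit vector of $X_N^\perp$, and \eqref{curv} follows.

\section{The lower bound}\label{lower-s}

To prove \eqref{value}, we split $x$ into the parts decided after each
evaluation and bound the gain from each part by \eqref{gs}. Let
$\beta=1/(2\,p!\,(N+1)^p)$, and suppose for contradiction that, along a
sequence of dimensions and methods, \eqref{value} fails with probability
$e^{-o(n)}$.

\paragraph{Fixing the configuration.}
By \eqref{rep}, $f(x)$ is linear in the array
$(\alpha_{k,d,i}y_k^{\otimes d}/\sqrt{d!})$. In the frame's coordinates, this
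array lies in a space whose dimension is independent of $n$, and it has norm
one by \eqref{bessel}. Cover the possible arrays by finitely many small balls
centered at arrays of configurations. Passing to a subsequence, we find one
\emph{fixed} configuration and events $\calE$ with $\P(\calE)=e^{-o(n)}$ on
which the tensors are bounded and
\begin{equation}\label{absurd}
\Lambda:=\sum_{k=0}^NH_k(y_k)\le-2+\beta-\delta/2 .
\end{equation}
Here and below, $x$, $y_k$ and $H_k$ are formed from the fixed configuration
and the actual frame and tensors. Thus $R$, $\kappa_k$ and $\xi_k$ are
deterministic and satisfy \eqref{bessel}, and $x-y_k$ is $\calA_k$-measurable.
The function $H_k$ is Gaussian with covariance $\xi_k(y^Ty')/n$, is
$\calA_{k+1}$-measurable and is independent of $\calA_k$. Constants $C$ in this
section may depend on the configuration.

\paragraph{Spreading the increments.}
For an event $\calE'\subseteq\calE$, let $Q=\P(\,\cdot\mid\calE')$ and
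\[
\mu_j=\E_Q[x\mid\calA_j],\qquad u_j=\mu_j-\mu_{j-1},\qquad
V(\calE')=\sum_{j<N}\E_Q\|\mu_j\|^2\in[0,NR].
\]
In the spirit of correlation rounding \cite{RT12}, choose $\calE'$ to maximize
$V(\calE')+n^{-1/2}\log\P(\calE')$ within $1/n$. Then $\P(\calE')=e^{-o(n)}$,
so exponentially unlikely events have vanishing $Q$-probability. Moreover,
splitting $\calE'$ in two increases the average of $V$ by at most
$n^{-1/2}\log2+1/n$.

If $v$ is an $\calA_{j-1}$-measurable unit vector, splitting by the sign of
$v^T(x-\mu_{j-1})$ increases this average by at least
$(\E_Q|v^T(x-\mu_{j-1})|)^2$, which must therefore tend to zero. Take for $v$
a leading eigenvector of $\E_Q[u_ju_j^T\mid\calA_{j-1}]$. Since $x$ is bounded
and $\E_Q(v^Tu_j)^2\le\E_Q(v^T(x-\mu_{j-1}))^2$, we get
\begin{equation}\label{spread}
\E_Q\big\|\E_Q[u_ju_j^T\mid\calA_{j-1}]\big\|\to0
\quad\mbox{for } 1\le j\le N.
\end{equation}

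\paragraph{Bounding one increment.}
For $k<j$, the vector $c_k^j=\mu_{j-1}-(x-y_k)$ is $\calA_{j-1}$-measurable.
Since $x^T(x-y_k)=\kappa_k$, its squared norm is $\|\mu_{j-1}\|^2-\kappa_k$. We
have $c_k^{j+1}=c_k^j+u_j$ and $c_k^{N+1}=y_k$. Under $\P$, $H_k(c_k^{k+1})$ is
conditionally centered Gaussian with variance $\calO(1/n)$, so its
$Q$-expectation tends to zero. Telescoping then gives
\begin{equation}\label{tele}
\E_Q\Lambda=\sum_{j=1}^N\E_QY_j(c^j,u_j)+o(1),
\end{equation}
where, for $c=(c_0,\ldots,c_{j-1})$,
\[
Y_j(c,u)=\sum_{k<j}\big[H_k(c_k+u)-H_k(c_k)\big]
-\sum_{k<j-1}\nabla H_k(c_k)^Tu .
\]
The last sum could be inserted because its gradients at $c^j$ are
$\calA_{j-1}$-measurable and $\E_Q[u_j\mid\calA_{j-1}]=0$.

For deterministic $c$ with $\|c_k\|^2\le R$, the restriction of $Y_j(c,\cdot)$
to the orthogonal complement $c^\perp$ of the $c_k$ has covariance
$\xi_c(u^Tu')/n$, where $\xi_c(0)=0$ and
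\[
\xi_c'(s)=\sum_{k<j}\xi_k'(\|c_k\|^2+s)-\sum_{k<j-1}\xi_k'(\|c_k\|^2).
\]
Let $Z(c,u)=-Y_j(c,u)-M(\xi_c,\|u\|^2)$, and let $Z^*(c)$ be its maximum over
$u\in c^\perp$ with $\|u\|^2\le4R$. Formula \eqref{gs}, concentration and a net
of radii give $\E Z^*(c)\le o(1)$, uniformly in $c$. We claim that
\begin{equation}\label{claim}
\limsup_{n\to\infty}\E_QZ(c^j,u_j)\le0 .
\end{equation}
The difficulty is that $c^j$ depends on $H_0,\ldots,H_{j-2}$. As in
\cite{Suba24}, it is removed by the stronger concentration of averages over
nearly orthogonal points.

Fix a small $\eta>0$. Let $S(c)$ be the supremum of $\int Z(c,u)\,d\varpi$ over
the joint laws $\varpi$ of $(H_{j-1},u)$ such that
\begin{itemize}
\item $u\in c^\perp$, $\|u\|^2\le4R$ and $\|\int uu^Td\varpi\|\le\eta$;
\item the marginal of $H_{j-1}$ has density at most $e^{\eta n}$ with respect
to its law under $\P$.
\end{itemize}
Thus $S(c)$ is a function of $H_0,\ldots,H_{j-2}$. As $Z^*(c)$ is
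$C/\sqrt n$-Lipschitz in the underlying standard Gaussian variables, the
density bound and concentration give
$\E S(c)\le\E Z^*(c)+C\sqrt\eta$. Also, $H_0,\ldots,H_{j-2}$ enter $Y_j$ only
through terms of degree at least two in $u$. So $S(c)$ is a supremum of jointly
Gaussian variables with variances at most
\[
\frac Cn\iint(u^Tu')^2\,d\varpi\,d\varpi
=\frac Cn\Big\|\int uu^Td\varpi\Big\|_F^2\le\frac{4CR\eta}{n}.
\]
Hence $\P(S(c)>\E S(c)+\eta^{1/4})\le\exp(-n/(C\sqrt\eta))$. For small $\eta$,
this outweighs the size $(C/\eta)^{Nn}$ of an $\eta$-net of the possible $c$.
Therefore $S\le2\eta^{1/4}$ on the whole net, with $Q$-probability tending to
one.

Replace $c^j$ by a nearest point $c$ of the net, and $u_j$ by its projection
$u$ on $c^\perp$. By \eqref{spread}, $\E_Q\|u-u_j\|^2\to0$. Since the tensors
are bounded on $\calE'$ and $M$ is continuous, $\E_QZ$ changes by an amount
that vanishes when $n\to\infty$ and then $\eta\to0$. The conditional law of
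$(H_{j-1},u)$ given $\calA_{j-1}$ under $Q$ is an admissible $\varpi$ with
$Q$-probability tending to one. Indeed, \eqref{spread} gives the first
condition. The density in the second is at most
$1/\P(\calE'\mid\calA_{j-1})$, which exceeds $e^{\eta n}$ with $Q$-probability
at most $e^{-\eta n}/\P(\calE')$. As $Z$ is bounded on $\calE'$, letting
$\eta\to0$ proves \eqref{claim}.

\paragraph{Adding the increments.}
Let $r_j=\max_{i\le j}\|\mu_i\|^2$, so that $\kappa_j\le r_j\le r_N=R$, and set
\[
\ell_j=r_j-r_{j-1},\qquad t_j=e^{(r_j-R)/2},\qquad
A_j(r)=\sum_{k<j}\xi_k'(r-\kappa_k),\qquad
e_d(s)=\sum_{i=0}^d\frac{s^i}{i!}.
\]
By \eqref{spread}, $\mu_{j-1}^Tu_j\to0$. Hence $\|\mu_j\|^2-r_j$ and
$\|u_j\|^2-\ell_j$ tend to zero in $Q$-probability, and
\eqref{tele}--\eqref{claim} give
\begin{equation}\label{sumM}
-\E_Q\Lambda\le\E_Q\sum_{j=1}^NM(\bar\xi_j,\ell_j)+o(1),\qquad
\bar\xi_j'(s)=A_j(r_{j-1}+s)-A_{j-1}(r_{j-1}).
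\end{equation}
The polynomial $A_j$ has degree at most $p-1$, and \eqref{bessel} bounds its
derivatives at $\kappa_{j-1}$. Since $e_{p-1}(a+b)\le e^ae_{p-1}(b)$ for
$a,b\ge0$,
\[
A_j(r)\le e^{\kappa_{j-1}-R}e_{p-1}(r-\kappa_{j-1})
\le t_{j-1}^2\,e_{p-1}(r-r_{j-1})\quad\mbox{for } r\ge r_{j-1}.
\]
In particular $A_N(R)\le1$. Let $\psi$ be piecewise linear with
$\psi(r_j)=1/t_j$. Using its pieces in \eqref{gs} and integrating by parts, we
obtain
\begin{equation}\label{parts}
2\sum_jM(\bar\xi_j,\ell_j)\le
A_N(R)+\sum_j\int_{r_{j-1}}^{r_j}\Big(|\psi'|A_j+\frac1\psi\Big).
\end{equation}
If $s=\ell_j/2>0$, the $j$-th integral is at most $t_{j-1}(1-e^{-s})B_p(s)$,
where
\[
B_p(s)=\sum_{i<p}\frac{(2s)^i}{(i+1)!}+2\Big(\frac{s}{1-e^{-s}}\Big)^2 .
\]
Because $p\le4$, the first term is at most $e_{p-1}(s)+s^2/6+s^3/6$. Also
$s/(1-e^{-s})=\frac s2+\frac s2\coth\frac s2\le1+\frac s2+\frac{s^2}{12}$. Thus
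\begin{equation}\label{Bp}
B_p(s)\le e_{p-1}(s)+2+2s+s^2+\frac{s^3}3+\frac{s^4}{72}
\le e_{p-1}(s)+2e^s\le e^s\Big[3-\frac{(1-e^{-s})^p}{p!}\Big].
\end{equation}
The last step uses
$1-e^{-s}e_{p-1}(s)=\int_0^sa^{p-1}e^{-a}\,da/(p-1)!$ and $a\ge1-e^{-a}$. Since
$t_{j-1}e^s=t_j\le1$, the $j$-th integral is at most
$3(t_j-t_{j-1})-(t_j-t_{j-1})^{p+1}/p!$. The right-hand side of \eqref{parts}
is therefore at most
\[
4-\frac1{p!}\Big[t_0^{p+1}+\sum_{j=1}^N(t_j-t_{j-1})^{p+1}\Big]
\le4-\frac{1}{p!\,(N+1)^p},
\]
by Jensen's inequality and $t_N=1$. Hence \eqref{sumM} gives
$\E_Q\Lambda\ge-2+\beta-o(1)$. This contradicts \eqref{absurd} and proves
Theorem~\ref{lower-t}.

\section{The optimal method}\label{upper-s}

The method takes many short orthogonal steps on a Taylor model between
consecutive evaluations. Its inner iteration is a version of the two-phase
message passing scheme of \cite{Sell24}, which builds on
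\cite{Bolt14,Mont19,AMS21}. Let $N=2m$,
\[
\pi_j=\frac{20}{j+9}\ \ (1\le j\le m),\qquad
\pi_j=0.9\,\pi_{j-1}\ \ (m<j\le N),\qquad
r_j=\pi_1+\cdots+\pi_j,
\]
and $R=r_N$. A grid $0=\theta_0<\cdots<\theta_D=R$, containing the $r_j$ and
independent of $n$, is chosen below.

\inbox{\textbf{Algorithm 5.1: Orthogonal steps on models of degree $p$}
\begin{description}
\item[Step 0: Initialization.] Set $\hat x_0=0$, $g_{-1}=0$ and $i=0$.
\item[Step 1: Evaluation.] Skip this step unless $\theta_i=r_j$ for some $j$.
Set $x_j=\hat x_i$, and stop if $j=N$. Otherwise evaluate at $x_j$, and let $T$
be the Taylor polynomial of degree $p$ at $x_j$ of
$y\mapsto e^{\|y\|^2/2}f(y)$.
\item[Step 2: Direction.] Set $g_i=\nabla T(\hat x_i)$. Let $h_i$ be the
component of $g_i-g_{i-1}$ orthogonal to $X_i={\rm span}(b_1,\ldots,b_i)$, and
set $b_{i+1}=-h_i/\|h_i\|$.
\item[Step 3: Update.] Set
$\hat x_{i+1}=\hat x_i+\sqrt{\theta_{i+1}-\theta_i}\,b_{i+1}$, increase $i$ by
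one and return to Step~1.
\end{description}}

\paragraph{Reduction to a deterministic function.}
Identify $X_D$ with $\R^D$ through the frame, so that $x=x_N$ is a
deterministic point. In this section, $y_i$ denotes the $i$-th coordinate of
$y\in\R^D$. For $r_j\le\theta_i<r_{j+1}$, let $\calS_i$ be the closed span of
the monomials in $z_1,\ldots,z_i$ that have degree at most $p-1$ in the
variables introduced after $x_j$. These spaces increase with $i$. The
projection of $\Phi_x$ on $\calS_i$ is
\[
\Psi_i=e^{-R/2}e^{x_j^Tz}\,e_{p-1}\big((\hat x_i-x_j)^Tz\big),
\quad\mbox{and}\quad g_i^Tv=e^{R/2}\,\Gamma(\Psi_i\,v^Tz).
\]
The normalized differences $\chi_i\in\calS_i$ of $\Psi_i$ and $\Psi_{i-1}$
(with $\Psi_{-1}=0$) are thus orthonormal. The run depends on $\Gamma$ only
through its restrictions to the mutually orthogonal spaces
$\chi_i\otimes\calH_1(X_i^\perp)$. The $i$-th restriction is represented by a
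conditionally Gaussian vector, which is a positive multiple of $-b_{i+1}$ and
has norm $1+o(1)$. For $y\in\R^D$, define
\[
\alpha_i(y)=\langle\chi_i,\Phi_y\rangle,\qquad
\Phi_y^\perp=\Phi_y-\sum_{i<D}\alpha_i(y)\chi_i,\qquad
F_0(y)=-\sum_{i<D}y_{i+1}\alpha_i(y).
\]
Let $\varrho(y)=\|\Phi_y^\perp\|$, and let $\Sigma$ be the Gram matrix of the
partial derivatives of $\Phi_y^\perp$ at $y=x$.

Condition on these restrictions. The conditional mean of $f$ on $X_D$ is $F_0$
up to factors $1+o(1)$ in its terms, and conditional variances are
$\calO(1/n)$. For $v\perp X_D$, we have $\partial_v\Phi_y=(v^Tz)\Phi_y$ and
$\partial_v^2\Phi_y=((v^Tz)^2-\|v\|^2)\Phi_y$. Consequently, in probability and
in the splitting $X_D\oplus X_D^\perp$,
\begin{gather*}
f(x)\to F_0(x),\qquad
\|\nabla f(x)\|^2\to\|\nabla F_0(x)\|^2+\varrho(x)^2,\\
\nabla^2f(x)=\begin{pmatrix}\nabla^2F_0(x)+o(1)&B^T\\B&G-f(x)I\end{pmatrix},
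\end{gather*}
where $B$ has independent $N(0,\Sigma/n)$ rows and $G$ is a GOE matrix
independent of $B$. For $\gamma>2$, the matrix $G+\gamma I$ is positive definite
with probability tending to one, and the semicircle law gives
$B^T(G+\gamma I)^{-1}B\to\half(\gamma-\sqrt{\gamma^2-4})\,\Sigma\preceq\Sigma$.
Taking a Schur complement, we find
\[
\lambda(x)\le\max\big[0,\ F_0(x)+2,\
-\lambda_{\min}(\nabla^2F_0(x)-\Sigma)\big]+o(1).
\]
Set $F=F_0-\half\varrho^2$. The derivatives of $y\mapsto\Phi_y$ of each order
have constant norms. Hence, at $x$, $\nabla F=\nabla F_0+\calO(\varrho)$ and
$\nabla^2F=\nabla^2F_0-\Sigma+\calO(\varrho)$, with absolute constants. To
prove Theorem~\ref{upper-t}, it is thus enough to find a grid for which
\begin{equation}\label{goal}
\max\big[\varrho(x),\ F(x)+2,\ \|\nabla F(x)\|,\
-\lambda_{\min}(\nabla^2F(x))\big]\le Cm^{-p}.
\end{equation}
We do so by placing under $F$ a very flat function that almost touches it at
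$x$.

\paragraph{A minorant.}
Group the coordinates into $N$ blocks, the $j$-th consisting of those
introduced between $x_{j-1}$ and $x_j$. Let $\ell_j$ be the squared norm of the
$j$-th block of $y$, so that $\ell=\pi$ at $y=x$. For $y$ near $x$, we now let
$r_j=\ell_1+\cdots+\ell_j$, $R=r_N$ and $t_j=e^{(r_j-R)/2}$, and we set
\[
\nu_0=1,\qquad\nu_j^2=1-e^{-\ell_j}e_{p-1}(\ell_j)\le\ell_j^p/p! .
\]
If $p=2$, let $a_j=\ell_j$. If $p\ge3$, define $a_j>0$ by
$\int_0^{a_j}s\,e_{p-3}(s)\,ds=\nu_{j-1}^2$. In both cases, let
\[
\omega_j^2=\frac{\nu_{j-1}^2+e_{p-1}(a_j)-1}{a_j},\qquad
\psi_j(s)=\begin{cases}1/\omega_j&\mbox{if }0\le s\le a_j,\\
e_{p-2}(s)^{-1/2}&\mbox{if }a_j<s\le\ell_j.\end{cases}
\]
We have $\pi_1=2$ and $0.9\,\pi_{j-1}\le\pi_j\le\pi_{j-1}$. For $\ell$ near
$\pi$ and $p=2$, this gives $\nu_{j-1}^2<\ell_j^2$, and thus
$1<\omega_j^2<1+\ell_j$. For $p\ge3$, it gives $\nu_{j-1}^2<\half\ell_j^2$, and
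thus $a_j<\ell_j$; moreover $\omega_j^2=e_{p-2}(a_j)$. In all cases $\psi_j$ is
nonincreasing, with values in $[e^{-\ell_j/2},1]$.

On $[r_{j-1},r_j)$, define $\psi(r)=\psi_j(r-r_{j-1})/t_{j-1}$ and
$A(r)=t_{j-1}^2e_{p-1}(r-r_{j-1})$. Set also $\psi(R)=A(R)=1$, and $A(r)=0$ for
$r<0$. Then $\psi$ is nonincreasing. Suppose that no coordinate of $y$ is zero,
and let $\vartheta_i=y_1^2+\cdots+y_i^2$. Projecting $\Phi_y$ on $\calS_i$
shows that $\alpha_0^2+\cdots+\alpha_i^2\le A(\vartheta_i)$. Therefore
\[
-2F(y)\le\sum_{i<D}\Big[\frac{y_{i+1}^2}{\psi(\vartheta_i)}
+\psi(\vartheta_i)\alpha_i^2\Big]+1-\sum_{i<D}\alpha_i^2
\le\int_0^R\frac{dr}{\psi}+\int_{[0,R]}\psi\,dA .
\]
For the second inequality, note that the middle expression is nondecreasing in
each partial sum of the $\alpha_i^2$. Replacing these sums by $A(\vartheta_i)$
produces lower Riemann--Stieltjes sums for the two integrals. The jump of $A$
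at $r_j$ is $t_j^2\nu_j^2$. Computing the integrals, we obtain
\begin{equation}\label{minor}
F(y)+2\ge\Omega(y):=2-\sum_{j=1}^Nt_{j-1}W_j-\half\nu_N^2,\qquad
W_j=\omega_ja_j+\int_{a_j}^{\ell_j}e_{p-2}^{1/2}.
\end{equation}
By continuity, this holds on a ball centered at $x$ whose radius does not
depend on the grid.

\paragraph{The grid.}
At $y=x$ we have $\alpha_i^2=A(\theta_i)-A(\theta_{i-1})$, with
$A(\theta_{-1})=0$, and so
\[
-F_0(x)=\sum_{i<D}
\sqrt{(\theta_{i+1}-\theta_i)\big(A(\theta_i)-A(\theta_{i-1})\big)}.
\]
For each $j$, let $s_0=0$ and
$s_{i+1}=(\nu_{j-1}^2+e_{p-1}(s_i)-1)/\omega_j^2$. This sequence increases to
$a_j$, the smallest nonnegative fixed point of the recurrence. Given an integer
$K$, take as grid points the $r_{j-1}+s_i$ and the
$r_{j-1}+a_j+i(\pi_j-a_j)/K$, for $0\le i\le K$. The first family contributes
at least $t_{j-1}\omega_js_K$ to the above sum. The second contributes at least
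$t_{j-1}\int_{a_j}^{\pi_j}e_{p-2}^{1/2}-o(1)$ as $K\to\infty$. Also
$\varrho(x)^2=1-A(\theta_{D-1})\to\nu_N^2$.

Thus the value at $x$ of $F+2-\Omega$ tends to zero as $K\to\infty$. This
function is nonnegative on a ball of fixed radius, on which its derivatives of
order at most three are bounded independently of $K$. By Taylor's theorem, its
gradient at $x$ and the negative part of its Hessian at $x$ also tend to zero.
Moreover $\nu_N\le\pi_N^{p/2}=\calO(m^{-p})$. So \eqref{goal} holds for large
$K$ if $\Omega$ and its first two derivatives at $x$ are $\calO(m^{-p})$.

\paragraph{Flatness of the minorant.}
Telescoping in \eqref{minor} gives
$\Omega=\frac32t_0+\sum_jt_{j-1}(U_j+V_j)$, where
\[
U_j=2(e^{\ell_j/2}-1)-\int_0^{\ell_j}e_{p-2}^{1/2}-\half e^{\ell_j/2}\nu_j^2,
\qquad
V_j=\half\nu_{j-1}^2+\int_0^{a_j}e_{p-2}^{1/2}-\omega_ja_j .
\]
The first two terms of $U_j$ add up to $\ell_j^p/(2\,p!)+\calO(\ell_j^{p+1})$,
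and the third cancels the leading part. So $U_j$ is analytic and
$\calO(\ell_j^{p+1})$. Next,
\[
V_j=\frac{\nu_{j-1}^4}{2\big(\sqrt{\ell_j+\nu_{j-1}^2}+\sqrt{\ell_j}\,\big)^2}
\ \ (p=2),\qquad
V_j=\frac12\int_0^{a_j}s\,e_{p-3}(s)\big(1-e_{p-2}(s)^{-1/2}\big)ds
\ \ (p\ge3).
\]
In the second case, $V_j$ is a smooth function of $\nu_{j-1}$ and is
$\calO(\nu_{j-1}^3)$. For $j\ge2$, $\nu_{j-1}$ is $\ell_{j-1}^{p/2}$ times a
smooth positive function, and $3p/2\ge p+1$. Hence $U_j+V_j$, which depends
only on $\ell_{j-1}$ and $\ell_j$, has partial derivatives of order
$l\in\{0,1,2\}$ that are $\calO(\pi_j^{p+1-l})$ at $\pi$. This is trivially
true for $j=1$.

Differentiate along a unit vector whose $j$-th block has squared norm $v_j$,
and set $v_0=0$. Then $|\ell_j'|\le2\sqrt{\pi_jv_j}$ and $\ell_j''=2v_j$, while
$t_j$, $t_j'$ and $t_j''$ are $\calO(t_j^{1/2})$. So $|\Omega|$, $|\Omega'|$
and $|\Omega''|$ are at most a constant times
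\[
t_0^{1/2}+\sum_{j=1}^Nt_{j-1}^{1/2}\,\pi_j^p\,(\pi_j+v_{j-1}+v_j).
\]
For $j\le m$, we have $t_{j-1}^{1/2}\le((j+9)/(m+10))^5$, and thus
$t_{j-1}^{1/2}\pi_j^p=\calO(j\,m^{-p-1})$. For $j>m$, the $\pi_j$ decrease
geometrically from $\pi_m\le20/m$. As $\sum_jv_j=1$, the total is
$\calO(m^{-p})$. This proves Theorem~\ref{upper-t}.

\section{The {\sf AR2} algorithm}\label{ar2-s}

Giving {\sf AR2} the derivatives at its rejected trial points makes it a method
of degree two. The lower bound of Theorem~\ref{ar2-t} for $q=2$ therefore
follows from Theorem~\ref{lower-t}. For the other bounds, run the algorithm
without its termination test, fix a large $k$ and consider the first $2k$
successful iterations. We index them by $i$, and write $g_i=\nabla f(x_i)$ and
$\Delta_i=f(x_i)+2$. We write $a\lesssim b$ if $a\le C(\log k)^Cb$, with $C$
depending only on the algorithm's parameters. All statements hold with
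probability tending to one as $n\to\infty$.

Apply \eqref{smooth} with $\rho=k^2$. As long as the trial points remain in
this ball, the standard analysis \cite[Section~3.3]{CGT22} shows that the
weights and steps are $\lesssim1$ and that the total number of iterations is
$\lesssim k$. The trial points therefore do remain in it. The same analysis
gives
\begin{gather*}
B_i:=\nabla^2f(x_i)+\half\sigma_i\|s_i\|I\succeq0,\qquad B_is_i=-g_i,\qquad
\Delta_i-\Delta_{i+1}\ge\tfrac16\eta_1\sigma_{\min}\|s_i\|^3,\\
\|g_{i+1}\|\lesssim\|s_i\|^2,\qquad\lambda(x_{i+1})\lesssim\|s_i\|.
\end{gather*}
Theorem~\ref{lower-t} and $B_i\succeq0$ imply
$\|s_i\|\gtrsim\Delta_i\gtrsim k^{-2}$. Thus
$\Delta_i-\Delta_{i+1}\gtrsim\Delta_i^3$, whence $\Delta_i\lesssim i^{-1/2}$.
Some $i\in[k,2k)$ then has $\|s_i\|\lesssim k^{-1/2}$, so that
$\|g_{i+1}\|\lesssim k^{-1}$ and $\lambda(x_{i+1})\lesssim k^{-1/2}$. This
proves both upper bounds.

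For $q=1$, we must also exclude an early stop near a saddle point. For
$i\ge k/2$, we have $\Delta_i\lesssim k^{-1/2}$ and $\|s_i\|\lesssim k^{-1/6}$.
Let $d_i=s_i/\|s_i\|$ and $\zeta_i=d_i^TB_id_i$, and call $i$ \emph{flat} if
$\zeta_i\le k^{-1/20}$. Let $\tau=k^{-1/40}$. Since a method of degree two can
produce $x_i-\tau d_i$, Theorem~\ref{lower-t} and Taylor's theorem give
\[
0\le f(x_i-\tau d_i)+2\le\Delta_i+\tau\zeta_i\|s_i\|+\half\tau^2\zeta_i
-\tfrac16\tau^3\nabla^3f(x_i)[d_i]^3+C\tau^4\sqrt{\log k}.
\]
If $i$ is flat, this yields $\nabla^3f(x_i)[d_i]^3\lesssim\tau$. Expanding
$g_{i+1}$ about $x_i$, we deduce, for large $k$,
\begin{equation}\label{flat}
-g_{i+1}^Td_i\ge\tfrac14\sigma_{\min}\|s_i\|^2 .
\end{equation}
For every $i$, the relations $B_{i+1}\succeq0$ and $B_{i+1}s_{i+1}=-g_{i+1}$
give
\begin{equation}\label{cs}
(g_{i+1}^Td_i)^2\le\zeta_{i+1}\|s_{i+1}\|^2\,d_i^TB_{i+1}d_i
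\quad\mbox{and}\quad
\zeta_{i+1}\|s_{i+1}\|\le\|g_{i+1}\|\lesssim\|s_i\|^2 .
\end{equation}
For flat $i$, \eqref{flat} and \eqref{cs} imply
$\zeta_{i+1}\lesssim d_i^TB_{i+1}d_i\lesssim\zeta_i+k^{-1/6}$. On the other
hand, if $\zeta_{i+1}>k^{-1/12}$, then \eqref{cs} gives
$\|s_{i+1}\|\lesssim k^{-1/12}\|s_i\|$. This cannot occur 25 times in a row,
because $\|s_i\|\gtrsim k^{-2}$. So $\zeta_i\le k^{-1/12}$ for some
$i\in[k-25,k]$, and all indices from $i$ to $k$ are flat. By \eqref{flat},
$\|g_{k+1}\|\gtrsim k^{-4}$ for every sufficiently large $k$.

It remains to bound the gradient below by a positive constant at any fixed
number of trial points. We number them $x_0,x_1,\ldots$ as in
Section~\ref{info-s} and use induction. If $x_j$ is close enough to an earlier
point, \eqref{smooth} gives the bound. Otherwise, the polynomial
$\prod_{i<j}((z-x_i)^T(x_j-x_i))^2$ has bounded norm, is orthogonal to
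$J_{j-1}^1(X_j)$, and has an inner product with $\Phi_{x_j}$ that is bounded
below. The distance $\varsigma$ from $\Phi_{x_j}$ to $J_{j-1}^1(X_j)$ is thus
bounded below. Given the past, the components of $\nabla f(x_j)$ in $X_j^\perp$
are independent Gaussians of variance $\varsigma^2/n$, and so
$\|\nabla f(x_j)\|\ge\varsigma/2$. For small $\epsilon$, termination with $q=1$
therefore requires a large $k$ with $k^{-4}\lesssim\epsilon$. This completes
the proof of Theorem~\ref{ar2-t}.

\section{Discussion}\label{disc-s}

Theorems~\ref{lower-t} and~\ref{upper-t} combine into the following statement.

\inbox{\emph{For the measure \eqref{cov}, $p\in\{2,3,4\}$ and $n\to\infty$ at
fixed $\epsilon$, finding an $\epsilon$-approximate second-order critical point
of a typical function with derivatives of degree at most $p$ takes
$\Theta(\epsilon^{-1/p})$ evaluations.}}

\noindent
The worst-case exponents $3$, $2$ and $5/3$ of adaptive regularization may be
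compared with these optimal typical exponents $1/2$, $1/3$ and $1/4$. For this
measure, the question of \cite{Toin24} has a two-part answer. By
Theorem~\ref{ar2-t}, the functions on which {\sf AR2} attains its worst-case
rate are exceptional, but so are those on which its cost is logarithmic in
$1/\epsilon$.

The order of the limits matters. In fixed dimension, critical points are
almost surely nondegenerate, and we make no claim about $\epsilon\to0$ at fixed
$n$. Our proofs also use the particular covariance \eqref{cov}, and
Algorithm~5.1 is tailored to it. Its role is to show that the lower bound is
sharp.

The restriction $p\le4$ enters the lower bound only through \eqref{Bp}. On an
increment of small squared length $\ell$, truncating the Taylor series lowers
our bound on the achievable decrease by an amount of order $\ell^{p+1}$.
Allowing unlimited computation, which is reflected in the concavity constraint
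of \eqref{gs}, raises it by an amount of order $\ell^5$. Since
$B_5(s)=3e^s+s^4/60+\calO(s^5)$, the argument gives nothing for $p\ge5$. We
have not determined the complexity for those degrees, the optimal rate for
$q=1$, or the exact exponents of {\sf AR2} within the ranges of
Theorem~\ref{ar2-t}.

\end{document}
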